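\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Xs}{X^{\star}}
\newcommand{\Ps}{\Psi^{\star}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Algorithmic Regularization in Bayesian Affine Rank Minimization:\\ Recovery near the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Bayesian affine rank minimization (BARM), the EM algorithm proposed by Xin and Wipf, recovers low-rank matrices from linear measurements. BARM fits a full covariance matrix and has no rank parameter, step size or smoothing schedule. It was observed to succeed when the number of measurements is close to the number of degrees of freedom, and general recovery guarantees were left open.

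Specifically, we show that BARM converges linearly to a rank-$r$ matrix in $\R^{d\times n}$, $d\le n$, from $m\ge(1+\varepsilon)rn+C_\varepsilon rd$ Gaussian measurements, in the undersampled regime $m\le c\,dn$. This is optimal up to a constant for every shape. For wide matrices it is optimal up to a factor $1+o(1)$, and at small rank it is half of what nuclear norm minimization needs. None of the bounds depends on the condition number. The proof builds on the idea of Li, Ma and Zhang that an over-parameterized iteration started at a multiple of the identity stays approximately low-rank.
\end{abstract}

\section{Introduction}

A $d\times n$ matrix of rank $r$ has $r(n+d-r)$ degrees of freedom. Nuclear norm minimization recovers it from a number of Gaussian measurements of this order~\cite{RFP,CP}, but it loses a constant factor. When $r\ll d\le n$, the factor ranges from $3$ for square matrices to $2$ for wide ones~\cite{ALMT,DG}.

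In 2014, Xin and Wipf~\cite{XW} proposed an empirical Bayes method that appears not to pay this factor. Their algorithm, BARM, models the columns of the unknown matrix as independent Gaussians with an unconstrained covariance $\Psi\in\R^{d\times d}$, and fits $\Psi$ by EM, starting from the identity. They report recovery all the way down to the number of degrees of freedom. They also write that ``proving general recovery guarantees remains evasive''. Their theory describes the global minimizers of the objective, and excludes bad local minima for rank one when each measurement involves a single column. To our knowledge, no result shows that the iteration recovers a matrix of general rank from undersampled measurements.

The obstacle is over-parameterization. The objective is not convex, and nothing in the model limits the rank of $\Psi$. Moreover, a generic subspace of dimension $\lceil m/n\rceil$ contains the columns of some matrix that fits all $m$ measurements. Near the information-theoretic limit, these false solutions have rank barely above $r$.

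Li, Ma and Zhang~\cite{LMZ} overcame a similar obstacle for gradient descent on a full-rank factorization. They split the iterate into a signal and an error along a subspace that moves with the iteration. They then showed that the signal converges before the error can raise the effective rank, so concentration is needed only on approximately low-rank matrices. This paper carries that idea over to BARM. We prove recovery at the optimal order for all shapes, and at the information-theoretic limit for wide matrices.

\subsection{Setup and Main Results}

Let $\Xs\in\R^{d\times n}$ have rank at most $r$, where $1\le r\le d\le n$. We observe $y=\Phi(\Xs)\in\R^m$, where $\Phi(X)=\sum_{j=1}^n\Phi_jx_j$, the $x_j$ are the columns of $X$, and $\Phi_j\in\R^{m\times d}$. We write
\[
N=dn,\qquad \rho=m/N .
\]
We call $\Phi$ \emph{Gaussian} if all entries of the $\Phi_j$ are independent $\mathcal N(0,1/m)$. A $d\times d$ matrix $\Psi$ acts on $\R^{d\times n}$ by left multiplication, so $\Phi\Psi\Phi^*=\sum_j\Phi_j\Psi\Phi_j^\top$.

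If the columns of $X$ are independent $\mathcal N(0,\Psi)$, then up to constants the negative log-likelihood of $y=\Phi(X)$ is
\[
\cL(\Psi)=y^\top(\Phi\Psi\Phi^*)^{-1}y+\log\det(\Phi\Psi\Phi^*).
\]
BARM with exact constraints~\cite[Section III]{XW} is the EM algorithm for $\cL$:
\begin{equation}\label{eq:barm}
\begin{aligned}
&\Psi_0=\alpha\,\Id,\qquad \Sigma_t=\Phi\Psi_t\Phi^*,\qquad X_t=\Psi_t\,\Phi^*(\Sigma_t^{-1}y),\\
&\Gamma_t=\frac1n\sum_{j=1}^n\big(\Psi_t-\Psi_t\Phi_j^\top\Sigma_t^{-1}\Phi_j\Psi_t\big),\qquad
\Psi_{t+1}=\Gamma_t+\frac1nX_tX_t^\top .
\end{aligned}
\end{equation}
Here $X_t$ is the posterior mean and $\Gamma_t$ is the average posterior covariance of a column.

\begin{thm}\label{thm:main}
There are absolute constants $c_0,C_0>0$, and for each $\varepsilon\in(0,1]$ a constant $C_\varepsilon$, such that the following holds. Fix $\Xs$ of rank at most $r$, and let $\Phi$ be Gaussian with
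\[
(1+\varepsilon)\,rn+C_\varepsilon\, rd\ \le\ m\ \le\ c_0\,dn .
\]
Then with probability at least $1-C_\varepsilon e^{-n/C_\varepsilon}$, for every $\alpha>C_0\|\Xs\|_F^2/N$ and every $t\ge0$,
\[
\|X_t-\Xs\|_F^2\le C_\varepsilon\,\frac{\alpha N}{\rho}\,\exp(-\rho t/C_\varepsilon).
\]
\end{thm}

As $n/d\to\infty$, the requirement on $m$ becomes $(1+o(1))\,r(n+d-r)$, which no method can improve. By comparison, the phase transition of nuclear norm minimization for $r/d\to0$ is at $m\sim2r(n+\sqrt{nd}+d)$~\cite{ALMT,DG}. So on wide matrices of small rank, BARM succeeds with half the measurements that the convex method needs.

The condition on $\alpha$ asks that the initial variance exceed a constant times the mean square entry of $\Xs$. Overestimating it costs only a logarithm in the iteration count. The iterates do not change if $(\Phi,y)$ is multiplied by an invertible $m\times m$ matrix, so the theorem also covers arbitrarily ill-conditioned operators with a uniformly random row space.

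Our proof gives $C_\varepsilon=\exp(O(\varepsilon^{-5}))$. For square matrices the theorem is therefore optimal only up to a constant, and we do not establish the sharp threshold seen in experiments for that shape.

\paragraph{Insights of the analysis:} We view $\Psi_t$ as a low-rank signal on top of a \emph{floor} of small eigenvalues. The floor acts on the measurements like white noise. Each step then lowers the floor by a factor $1-\Theta(\rho)$, so BARM anneals its own noise level. We show that the signal is learned at least as fast as the floor drops. The residual therefore never stands far enough above the floor to create many false directions. In~\cite{LMZ} the non-signal part has to stay small, and the initialization is small. Here it has to stay flat, and the initialization must not be too small.

\subsection{Extension to Restricted Isometries}

At the price of a constant factor in $m$, we obtain a deterministic result that holds for all low-rank matrices at once. Recall that $\Phi$ has the $(k,\delta)$-restricted isometry property (RIP) if $(1-\delta)\|V\|_F^2\le\|\Phi(V)\|^2\le(1+\delta)\|V\|_F^2$ for all $V$ of rank at most $k$.

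\begin{thm}\label{thm:rip}
Let $\delta$ be a sufficiently small absolute constant and $K=\lceil r/\delta\rceil$. Assume that
\begin{enumerate}
\item[(R)] $\Phi$ has the $(2K,\delta)$-RIP;
\item[(T)] $\rho\le\delta$ and $\|\rho\,\Phi\Phi^*-\Id\|\le\delta$;
\item[(M)] for every $d\times d$ matrix $0\preceq\Delta\preceq\Id$, the eigenvalues of $\rho\,\Phi\Delta\Phi^*$ lie in an interval of length $0.9$.
\end{enumerate}
Then for every $\Xs$ of rank at most $r$, every $\alpha>\rho\|\Xs\|_F^2/(nr)$ and every $t\ge0$,
\[
\|X_t-\Xs\|_F^2\le24\,\alpha\, nr\,\rho^{-2}e^{-\rho t/2}.
\]
\end{thm}

Condition (T) already gives (M) with $1+\delta$ in place of $0.9$. The small gain is what keeps the floor flat for all time. Gaussian operators satisfy all three conditions once $m$ is a large enough multiple of $rn$ and $\rho$ is small (Lemma~\ref{lem:gauss-rip}).

\paragraph{Organization:} Section~\ref{sec:prelim} analyzes one step of BARM and reviews related work. Section~\ref{sec:rip} explains the proof plan and proves Theorem~\ref{thm:rip}. Section~\ref{sec:wide} treats wide matrices and derives Theorem~\ref{thm:main} from five propositions, which are proved in Appendices~\ref{app:props} and~\ref{app:gauss}.

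\paragraph{Notations:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For $M\succ0$, let $\|V\|_M^2=\inner{V,MV}$. For a set $I$ of column indices, $V_I$ is $V$ with all other columns set to zero. A scalar in a matrix expression stands for that multiple of $\Id$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants only.

\section{Preliminaries and Related Work}\label{sec:prelim}

Let $O$ be an $n\times n$ orthogonal matrix. Replacing $\Xs$ by $\Xs O$ and $\Phi$ by $V\mapsto\Phi(VO^\top)$ leaves $\Psi_t$ unchanged and replaces $X_t$ by $X_tO$. It also preserves (R), (T), (M) and the Gaussian distribution. So we assume throughout that \emph{only the first $r$ columns of $\Xs$ are nonzero}. Define
\[
\Lambda_t=\Psi_t^{-1},\qquad H_t=\Xs-X_t,\qquad F_t=\|\Xs\|_{\Lambda_t}^2,\qquad E_t=\|X_t\|_{\Lambda_t}^2=y^\top\Sigma_t^{-1}y .
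\]
The matrix $X_t$ minimizes $\|X\|_{\Lambda_t}$ subject to $\Phi(X)=y$. Hence $H_t\in\ker\Phi$ and
\begin{equation}\label{eq:pyth}
F_t=E_t+\|H_t\|_{\Lambda_t}^2,\qquad \|(H_t)_{[r]^c}\|_{\Lambda_t}^2=\|(X_t)_{[r]^c}\|_{\Lambda_t}^2\le E_t .
\end{equation}
As for any EM algorithm, $\cL(\Psi_t)$ is non-increasing in $t$~\cite{DLR}. We will often use the concavity inequality
\begin{equation}\label{eq:logdet}
\log\det M'\le\log\det M+\tr\big(M^{-1}(M'-M)\big)\qquad(M,M'\succ0).
\end{equation}

\paragraph{Effective noise level:} From the point of view of a few columns, the contribution of the other columns to $y$ is noise. The following definition says that this noise has variance between $w^-$ and $w^+$.

\begin{defn}\label{def:bracket}
Let $\Psi\succ0$, $\Lambda=\Psi^{-1}$ and $\Sigma_{-j}=\sum_{i\ne j}\Phi_i\Psi\Phi_i^\top$. Numbers $0<w^-\le w^+$ \emph{bracket} $\Psi$ if:
\begin{enumerate}
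\item[(B1)] $\|H_I\|_F^2\le w^+\|H_{I^c}\|_\Lambda^2$ for all $H\in\ker\Phi$, whenever $I=[r]$ or $I$ is a singleton;
\item[(B2)] $\Sigma_{-j}$ is invertible and $\Sigma_{-j}\succeq w^-\Phi_j\Phi_j^\top$ for all $j$.
\end{enumerate}
\end{defn}

\begin{lem}[One step]\label{lem:step}
If $w^-,w^+$ bracket $\Psi_t$, then
\begin{gather}
\Lambda_t+1/w^+\preceq\Gamma_t^{-1}\preceq\Lambda_t+1/w^-,\label{eq:gamma}\\
F_{t+1}\le F_t-\big(2-w^+/w^-\big)E_t+nr,\label{eq:F}\\
E_{t+1}\le E_t+\|H_t\|_F^2/w^-+nr.\label{eq:E}
\end{gather}
\end{lem}

\begin{proof}
We drop the index $t$. The $j$-th summand in the definition of $\Gamma$ equals $(\Lambda+T_j)^{-1}$, where $T_j=\Phi_j^\top\Sigma_{-j}^{-1}\Phi_j$. By (B2), $T_j\preceq1/w^-$. The value $v^\top T_jv$ is the minimum of $\|H_{\{j\}^c}\|_\Lambda^2$ over all $H\in\ker\Phi$ whose $j$-th column is $v$. So (B1) gives $T_j\succeq1/w^+$. Averaging over $j$ and inverting proves~\eqref{eq:gamma}.

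Let $I=[r]$ and let $M$ be the projection with $XM=X_I$. For any $V$,
\begin{align*}
\|V\|_{\Lambda_{t+1}}^2&=\max_Y\Big\{2\inner{V-XM,Y}-\|Y\|_\Gamma^2+2\inner{M,X^\top Y}-\tfrac1n\|X^\top Y\|_F^2\Big\}\\
&\le\|V-X_I\|_{\Gamma^{-1}}^2+nr .
\end{align*}
Take $V=\Xs$, so that $V-X_I=H_I$. By~\eqref{eq:gamma} and (B1),
\[
F_{t+1}\le\|H_I\|_\Lambda^2+\frac{w^+}{w^-}\|H_{I^c}\|_\Lambda^2+nr=\|H\|_\Lambda^2+\Big(\frac{w^+}{w^-}-1\Big)\|H_{I^c}\|_\Lambda^2+nr .
\]
Together with~\eqref{eq:pyth}, this gives~\eqref{eq:F}. For~\eqref{eq:E}, note that $E_{t+1}\le\|X\|_{\Lambda_{t+1}}^2$ because $\Phi(X)=y$. Take $V=X$, so that $V-X_I=-H_{I^c}$, and use~\eqref{eq:gamma} and~\eqref{eq:pyth}.
\end{proof}

Once brackets $w_t^\pm$ are chosen along the trajectory, we define
\begin{equation}\label{eq:floor}
a_0=1/\alpha,\qquad a_{t+1}=a_t+1/w_t^-,\qquad g_t=1/a_t,\qquad\beta_t=g_t/\rho .
\end{equation}
Since $\Lambda_{t+1}\preceq\Gamma_t^{-1}$, equation~\eqref{eq:gamma} gives $\Psi_t\succeq g_t$. Thus $g_t$ is the floor, and $\beta_t$ is roughly the noise level that the floor alone produces.

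\subsection{Related Work}

\paragraph{Algorithmic regularization:} Gunasekar et al.~\cite{GWBNS} conjectured that gradient descent on a factorized model is biased toward small nuclear norm. Li, Ma and Zhang~\cite{LMZ} proved recovery under RIP, and St\"oger and Soltanolkotabi~\cite{SS} treated small random initialization. These analyses need a number of measurements that is quadratic in $r$ and grows with the condition number. We take from~\cite{LMZ} the adaptive decomposition of the iterate and the plan of racing the signal against the effective rank. That paper does not consider EM or covariance estimation.

\paragraph{Empirical Bayes and reweighting:} BARM is a matrix relative of sparse Bayesian learning~\cite{Tipping,WR}. It also resembles iteratively reweighted least squares, whose nuclear norm version converges globally~\cite{FRW,MF,KMS} but is subject to the nuclear norm threshold. For non-convex weights, K\"ummerle and Sigl~\cite{KS} prove local convergence. Romanov and Gavish~\cite{RG} give empirical evidence that a message passing algorithm also comes close to the information-theoretic limit.

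\paragraph{Tools:} That many small eigenvalues act as a ridge penalty on a minimum-norm interpolator is known from work on benign overfitting~\cite{BLLT,HMRT}. The equation defining $w^\pm$ in Section~\ref{sec:wide} is a perturbation of the usual equation for that penalty. Gordon's inequalities~\cite{Gordon} were used to obtain uniform bounds for interpolators in~\cite{KZSS}. Tracking EM by its divergence from a target goes back to Csisz\'ar and Tusn\'ady~\cite{CT}.

\section{Proof Overview and the Restricted Isometry Case}\label{sec:rip}

The threshold $m=nr$ can be read from Lemma~\ref{lem:step}. The definition of $\Gamma_t$ gives $n\tr(\Lambda_t\Gamma_t)=N-m$, so by~\eqref{eq:logdet},
\begin{equation}\label{eq:det}
n\log\det\Psi_{t+1}\le n\log\det\Psi_t+E_t-m .
\end{equation}
If we had $w^+=w^-$, then adding~\eqref{eq:F} and~\eqref{eq:det} would show that $F_t+n\log\det\Psi_t$ falls by at least $m-nr$ in every step. Tight brackets are not available for all $\Psi$, however. We follow the plan of~\cite{LMZ}:
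\begin{enumerate}
\item While $\Psi_t$ is approximately low-rank above its floor, it has tight brackets.
\item While the brackets are tight, the signal is learned as fast as the floor drops.
\item This is fast enough to keep $\Psi_t$ approximately low-rank.
\end{enumerate}

\subsection{Warm-up: Proof of Theorem~\ref{thm:rip}}

In this subsection we assume the hypotheses of Theorem~\ref{thm:rip}. Note that (R) and $m<N$ force $2K<d$. We say that $\Psi_t$ is \emph{flat} if all but at most $K$ eigenvalues of $\Lambda_t$ lie in $[0.99a_t,a_t]$. In that case we decompose
\[
\Psi_t=L_t+B_t,\qquad B_t=\min(\Psi_t,\ g_t/0.99),
\]
where the minimum is applied to eigenvalues. The signal $L_t\succeq0$ has rank at most $K$, and its range moves with $t$.

\begin{prop}[Brackets]\label{prop:flat}
If $\Psi_t$ is flat, then it has brackets with $0.98\beta_t\le w_t^-\le w_t^+\le1.02\beta_t$ and $w_t^+/w_t^-\le1.0095$. Moreover, $\|H_t\|_F^2\le3\beta_tE_t$.
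\end{prop}

\begin{proof}
We drop the index $t$. Write $B=g(\Id+\Delta/99)$ with $0\preceq\Delta\preceq\Id$, and let $W=\Phi B\Phi^*$. By (T), the eigenvalues of $W$ lie in $[(1-\delta)\beta,(1+\delta)\beta/0.99]$. By (T) and (M), they differ by at most $(2\delta+0.9/99)\beta$. Also $\|B\|\le\delta\beta/0.99$. So for small $\delta$ the numbers
\[
w^+=\frac{\|W\|}{1-\delta},\qquad w^-=\frac{\lambda_{\min}(W)}{1+\delta}-\|B\|
\]
satisfy the stated inequalities. By (R), $\|\Phi_j\|^2\le1+\delta$. Hence $W-\Phi_jB\Phi_j^\top$ is positive definite and dominates $w^-\Phi_j\Phi_j^\top$. It is dominated by $\Sigma_{-j}$, which proves (B2).

Now let $H\in\ker\Phi$ and $|I|\le r$. Write $H=Z+B\Lambda H_{I^c}$, where $Z=H_I+L\Lambda H_{I^c}$ has rank at most $2K$. By (R) and $B\preceq\Psi$,
\[
(1-\delta)\|Z\|_F^2\le\|\Phi(B\Lambda H_{I^c})\|^2\le\|W\|\,\|H_{I^c}\|_\Lambda^2 .
\]
Since $\|H_I\|_F\le\|Z\|_F$, this proves (B1). It also gives $\|H\|_F^2\le2(w^++\|B\|)\|H_{I^c}\|_\Lambda^2$, and the last claim follows from~\eqref{eq:pyth}.
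\end{proof}

\begin{prop}[Signal dynamics]\label{prop:signal}
If $\Psi_0,\dots,\Psi_t$ are flat, then $F_s\le8nr/\rho$ for all $s\le t+1$, and
\[
\sum_{s=0}^t\frac{E_s+nr}{\beta_s}\lesssim nr\,a_{t+1}.
\]
\end{prop}

\begin{proof}
Let $s\le t$. By~\eqref{eq:F}, $F_{s+1}\le F_s-E_s/2+nr$. By~\eqref{eq:pyth} and Proposition~\ref{prop:flat}, $F_s\le E_s+a_s\|H_s\|_F^2\le4E_s/\rho$. Thus $F_{s+1}\le(1-\rho/8)F_s+nr$. Since $F_0\le nr/\rho$, the first claim follows. Summation by parts now gives
\[
\sum_{s\le t}a_sE_s\le2\sum_{s\le t}a_s(F_s-F_{s+1}+nr)\le\frac{16nr}{\rho}\,a_t+2nr\sum_{s\le t}a_s .
\]
To finish, use $1/\beta_s=\rho a_s\le1.02(a_{s+1}-a_s)$.
\end{proof}

Let $J_t=\Gamma_t^{-1}-\Lambda_t$ and $D_t=\Gamma_t^{-1}-\Lambda_{t+1}\succeq0$. The update of the precision matrix is then additive:
\begin{equation}\label{eq:additive}
\Lambda_{t+1}=\Lambda_t+J_t-D_t .
\end{equation}
The term $J_t$ is nearly scalar. The next proposition shows that $D_t$ cannot be large in many directions.

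\begin{prop}[Error dynamics]\label{prop:error}
If $\Psi_t$ is flat, then $\tr(PD_t)\lesssim(E_t+nr)/(n\beta_t)$ for every orthogonal projection $P$ of rank $K$.
\end{prop}

\begin{proof}
We drop the index $t$. Let $G=(n+X^\top\Gamma^{-1}X)^{-1/2}$. The Woodbury formula gives $D=\Gamma^{-1}XG^2X^\top\Gamma^{-1}$. By~\eqref{eq:gamma},
\[
\tr(PD)=\|P(\Lambda+J)XG\|_F^2\le\frac2n\|P\Lambda X\|_F^2+\frac{2}{(w^-)^2}\|XG\|_F^2 .
\]
Let $\mu=\Sigma^{-1}y$. Then $\Lambda X=\Phi^*\mu$ and $E=\mu^\top\Sigma\mu\ge(1-\delta)\beta\|\mu\|^2$. So (R) gives $\|P\Lambda X\|_F^2\le(1+\delta)\|\mu\|^2\lesssim E/\beta$. Next, let $\sigma_i$ be the singular values of $X$. Since $\Gamma^{-1}\succeq1/w^+$ and $\Xs$ has rank at most $r$,
\[
\|XG\|_F^2\le\sum_i\frac{\sigma_i^2}{n+\sigma_i^2/w^+}\le rw^++\frac1n\sum_{i>r}\sigma_i^2\le rw^++\frac{\|H\|_F^2}{n}\lesssim\frac{\beta(nr+E)}{n}.\qedhere
\]
\end{proof}

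\begin{proof}[Proof of Theorem~\ref{thm:rip}]
The matrix $\Psi_0$ is flat. Suppose that $\Psi_0,\dots,\Psi_t$ are flat. By~\eqref{eq:floor} and~\eqref{eq:additive},
\[
a_{t+1}-\Lambda_{t+1}=\sum_{s\le t}\big(1/w_s^--J_s\big)+\sum_{s\le t}D_s .
\]
By~\eqref{eq:gamma} and Proposition~\ref{prop:flat}, the first sum lies between $0$ and $0.0095\,a_{t+1}$. By Propositions~\ref{prop:signal} and~\ref{prop:error}, the top $K$ eigenvalues of the second sum add up to $O(r\,a_{t+1})$. Each of its other eigenvalues is therefore $O(\delta a_{t+1})$, which is at most $0.0005\,a_{t+1}$ for small $\delta$. By Weyl's inequality, $\Psi_{t+1}$ is flat.

Hence all iterates are flat. It follows that $a_{t+1}\ge(1+\rho/1.02)a_t\ge e^{\rho/2}a_t$ and $\|H_t\|_F^2\le3\beta_tF_t\le24\,nr\,g_t/\rho^2$.
\end{proof}

\section{Proof Outline of the Wide Case}\label{sec:wide}

When $m$ is close to $nr$, RIP with a small constant fails even at rank $r$. We need sharp constants, and we need a softer notion of approximate rank. This section proves the following result.

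\begin{thm}\label{thm:wide}
For every $\varepsilon\in(0,1)$ there is $A=\exp(O(\varepsilon^{-5}))$ such that the following holds. Fix $\Xs$ of rank at most $r$. Let $\Phi$ be Gaussian, with $nr\le(1-\varepsilon)m$, $\rho\le1/16$ and $n\ge Ad$. Then with probability at least $1-Ae^{-n/A}$, for every $\alpha>\|\Xs\|_F^2/N$ and every $t\ge0$,
\[
\|X_t-\Xs\|_F^2\le A\,\alpha N\,e^{-\rho t/A}.
\]
\end{thm}

We work in the setting of this theorem, with a parameter $\eta\in(0,\varepsilon/2]$ to be chosen later. For $\Psi\succ0$, define the effective dimension at noise level $w$ by
\[
\kappa(w)=n\tr\big(\Psi(\Psi+w)^{-1}\big).
\]
It decreases from $N$ to $0$, so we may define $w^-(\Psi)<w^+(\Psi)$ by
\[
\kappa(w^-)=(1+\eta)m,\qquad\kappa(w^+)=(1-\eta)m .
\]
The first proposition contains all the probability in the proof. Its statements hold for all $\Psi$ at once, so the dependence of $\Psi_t$ on $\Phi$ causes no difficulty.

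\begin{prop}\label{prop:event}
Suppose $d\le(\eta/100)^2n$. With probability $1-O(ne^{-c\eta^2n})$, where $c>0$ is absolute:
\begin{enumerate}
\item[(a)] $\|y\|^2\le2\|\Xs\|_F^2$, $\ \Phi\Phi^*\succeq1/(2\rho)$, and $\|\Phi_j\|^2\le2$ for all $j$;
\item[(b)] $n\|H_{I^c}\|_*^2\ge(1-\eta)m\|H\|_F^2$ for all $H\in\ker\Phi$, whenever $I=[r]$ or $I$ is a singleton;
\item[(c)] every $\Psi\succ0$ satisfies (B2) with $w^-=w^-(\Psi)$.
\end{enumerate}
\end{prop}

From now on we assume (a)--(c). We set $w_t^\pm=w^\pm(\Psi_t)$ and define the floor by~\eqref{eq:floor}. Let
\[
q_t=w_t^+/\beta_t .
\]
The bound $q_t\le q$ says that the effective dimension of $\Psi_t$ at level $q\beta_t$ is at most $(1-\eta)m$. This replaces flatness.

\begin{prop}[Brackets]\label{prop:brackets}
For every $t$, the numbers $w_t^\pm$ bracket $\Psi_t$, and
\[
w_t^-\ge\beta_t/2,\qquad w_t^+/w_t^-\le1+16\eta q_t,\qquad\|H_t\|_F^2\le32\,q_t^2\beta_tE_t .
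\]
In particular, $q_t\ge1/2$ and $1+\rho/q_t\le a_{t+1}/a_t\le1+2\rho$.
\end{prop}

Call time $t$ \emph{tight} if $w_t^+/w_t^-\le1+\varepsilon/8$. Call it \emph{$Q$-controlled} if $q_t\le Q$ and $E_t\le Qm$. With $\Ps=\Xs{\Xs}^\top/n$, define
\[
\Theta_t=\Big(1+\frac\varepsilon2\Big)F_t+n\log\frac{\det\Psi_t}{\det(\Ps+g_t)},\qquad
\cD(z)=\log\det\big(\Phi(\Ps+z)\Phi^*\big).
\]
The potential $\Theta_t$ will show that controlled times recur. The function $\cD$ is the benchmark against which we measure the likelihood. Since $\Phi\Ps\Phi^*$ has rank at most $nr$, we can write $\cD(z)=\mathrm{const}+\sum_{i=1}^m\log(z+\nu_i)$, where all $\nu_i\ge0$ and at least $\varepsilon m$ of them vanish. Therefore
\begin{equation}\label{eq:slope}
\varepsilon m\log(z'/z)\le\cD(z')-\cD(z)\le m\log(z'/z)\qquad(z'\ge z>0).
\end{equation}

\begin{prop}[After a controlled time]\label{prop:controlled}
If $t$ is tight and $Q$-controlled with $Q\ge1$, then
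\[
q_{t+1}\lesssim Q^3/\varepsilon,\qquad\Theta_{t+1}\lesssim Q^3N,\qquad\cL(\Psi_{t+1})\le\cD(g_t)+O(Q^3m).
\]
\end{prop}

\begin{prop}[After an uncontrolled time]\label{prop:potential}
We always have $\Theta_t\ge0$. If $t$ is tight and is not $(16/\varepsilon)$-controlled, then $\Theta_{t+1}\le\Theta_t-\varepsilon m/4$.
\end{prop}

The last proposition shows that a large $q_t$ or $E_t$ is costly in likelihood. Since EM never increases $\cL$, this limits what can happen between controlled times.

\begin{prop}[Likelihood barrier]\label{prop:barrier}
If $t$ is tight, then
\[
\cL(\Psi_t)\ge\cD(g_t)+\varepsilon m\log(2q_t)+E_t/2-3m .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
For a large absolute constant $C$, set
\[
Q_1=16/\varepsilon,\qquad Q_2=\exp(C\varepsilon^{-5}),\qquad Q_3=CQ_2^3/\varepsilon,\qquad\eta=\varepsilon/(128Q_3).
\]
The hidden constants in the propositions do not depend on $\eta$, so this choice is not circular. By Proposition~\ref{prop:brackets}, any time with $q_t\le Q_3$ is tight. We show by induction that every time is $Q_2$-controlled.

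At $t=0$ we have $\kappa(w)=N\alpha/(\alpha+w)$, so $q_0\le2$. By (a), $E_0\le2\rho\|y\|^2/\alpha\le4m$. Thus time $0$ is even $Q_1$-controlled.

Let $t\ge1$, and suppose all earlier times are $Q_2$-controlled, and hence tight. Proposition~\ref{prop:controlled} at time $t-1$ gives $q_t\le Q_3$, so $t$ is tight too. Let $s$ be the last $Q_1$-controlled time before $t$. By Propositions~\ref{prop:controlled} and~\ref{prop:potential},
\[
0\le\Theta_t\le O(Q_1^3N)-(t-s-1)\,\varepsilon m/4 .
\]
Hence $t-s\lesssim\varepsilon^{-4}/\rho$, and so $\log(g_s/g_t)\le2\rho(t-s)\lesssim\varepsilon^{-4}$. Monotonicity of $\cL$, Proposition~\ref{prop:controlled} and~\eqref{eq:slope} now give
\[
\cL(\Psi_t)\le\cL(\Psi_{s+1})\le\cD(g_s)+O(\varepsilon^{-3}m)\le\cD(g_t)+O(\varepsilon^{-4}m).
\]
Comparing with Proposition~\ref{prop:barrier}, we get $\varepsilon\log(2q_t)+E_t/(2m)\lesssim\varepsilon^{-4}$. Both terms on the left are nonnegative, so $t$ is $Q_2$-controlled if $C$ is large enough. This completes the induction.

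Proposition~\ref{prop:brackets} now gives $g_t\le\alpha(1+\rho/Q_2)^{-t}$ and $\|H_t\|_F^2\le32Q_2^3Ng_t$. The theorem follows, with $A$ a large enough constant multiple of $\eta^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $nr\le(1-\varepsilon/2)m$. Let $A$ be the constant of Theorem~\ref{thm:wide} for $\varepsilon/2$, and let $c_0,C_1$ be those of Lemma~\ref{lem:gauss-rip}. If $n\ge Ad$, apply Theorem~\ref{thm:wide}. Otherwise, taking $C_\varepsilon\ge C_1A$ gives $m\ge C_1rn$. Apply Lemma~\ref{lem:gauss-rip} and Theorem~\ref{thm:rip} with the rank bound $\bar r=\lfloor m/(C_1n)\rfloor\ge r$. Since $\rho/(n\bar r)\le2C_1/N$ and $n\bar r/\rho^2\le N/\rho$, the claim holds with $C_0=2C_1$.
\end{proof}

\section{Conclusions}

BARM has no explicit control on the rank, yet its trajectory from a multiple of the identity stays approximately low-rank above a falling floor. This gives global linear convergence from an order-optimal number of measurements, and from an asymptotically optimal number for wide matrices.

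The exact threshold for square matrices remains open. So does the analysis of the enhanced variant of BARM in~\cite{XW}, and of matrix completion, where~\eqref{eq:barm} is the classical EM algorithm for centered Gaussian data with missing entries.

\appendix

\section{Proof of Main Propositions}\label{app:props}

In this appendix, quantities without an index refer to time $t$.

\subsection{Proof of Proposition~\ref{prop:brackets}}

For $s>0$ let $S=\Psi(\Psi+s)^{-1}$, so that $S^{-1}=\Id+s\Lambda$. For any $V$ we have $\|V\|_*\le\|S^{1/2}\|_F\|S^{-1/2}V\|_F$. Combining this with (b), every $H\in\ker\Phi$ satisfies
\begin{equation}\label{eq:kernel}
(1-\eta)m\,\|H\|_F^2\le\kappa(s)\big(\|H_{I^c}\|_F^2+s\|H_{I^c}\|_\Lambda^2\big).
\end{equation}
Taking $s=w^+$ gives (B1), and (B2) is (c). So $w^\pm(\Psi)$ bracket every $\Psi\succ0$. By induction, all iterates are well defined and $\Psi_t\succeq g_t$.

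The floor gives $(1+\eta)m=\kappa(w^-)\ge Ng/(g+w^-)$. Since $\eta\le1/2$ and $\rho\le1/16$, this implies $w^-\ge\beta/2$.

At least $d/2$ eigenvalues of $\Psi$ lie in $[g,w^-]$, since otherwise $\kappa(w^-)>N/4>2m$. For such an eigenvalue $\psi$ and for $s\ge s'\ge w^-$,
\[
\frac\psi{\psi+s'}-\frac\psi{\psi+s}=\frac{\psi(s-s')}{(\psi+s')(\psi+s)}\ge\frac g4\Big(\frac1{s'}-\frac1s\Big).
\]
Summing, and using $Ng=m\beta$, we get
\[
\kappa(s')-\kappa(s)\ge\frac{m\beta}8\Big(\frac1{s'}-\frac1s\Big).
\]
The choice $(s',s)=(w^-,w^+)$ gives $w^+/w^--1\le16\eta q$. The choice $(s',s)=(w^+,2w^+)$ gives $(1-\eta)m-\kappa(2w^+)\ge m/(16q)$. Now apply~\eqref{eq:kernel} to $H_t$ with $I=[r]$ and $s=2w^+$. By~\eqref{eq:pyth},
\[
\frac m{16q}\|H_t\|_F^2\le2mw^+E,
\]
which is the bound on $H_t$. Finally, $a_{t+1}/a_t=1+\rho\beta/w^-$ and $\beta/2\le w^-\le q\beta$.\qed

\subsection{Proof of Proposition~\ref{prop:controlled}}

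By Proposition~\ref{prop:brackets}, $\|H\|_F^2\le32Q^3m\beta$ and $g_{t+1}\ge g/2$. By~\eqref{eq:gamma}, $n\tr\Gamma\le w^+\kappa(w^+)\le Qm\beta$. Since $X=\Xs-H$,
\begin{equation}\label{eq:split}
\Psi_{t+1}\preceq2\Ps+R,\qquad R=\Gamma+\frac2nHH^\top,\qquad n\tr R\le65Q^3m\beta .
\end{equation}
So the next iterate is dominated by a matrix of rank at most $r$ plus a matrix of small trace. All three claims follow from this.

\emph{Effective dimension.} By Weyl's inequality, the effective dimension of $\Psi_{t+1}$ at level $s$ is at most $nr+n\tr R/s$. Taking $s=w_{t+1}^+$ gives
\[
\varepsilon m/2\le(1-\eta)m-nr\le65Q^3m\beta/w_{t+1}^+ .
\]
Hence $q_{t+1}\le260Q^3/\varepsilon$.

\emph{Potential.} By~\eqref{eq:F}, tightness and~\eqref{eq:pyth}, $F_{t+1}\le E+a\|H\|_F^2+nr\lesssim Q^3N$. By~\eqref{eq:logdet} and~\eqref{eq:split},
\[
n\log\frac{\det\Psi_{t+1}}{\det(\Ps+g_{t+1})}\le n\tr\big((\Ps+g_{t+1})^{-1}(2\Ps+R)\big)\le2N+\frac{n\tr R}{g_{t+1}}\lesssim Q^3N .
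\]

\emph{Likelihood.} By~\eqref{eq:E} and $w^-\ge\beta/2$, we have $E_{t+1}\lesssim Q^3m$. Let $M=2\Phi(\Ps+g)\Phi^*$. Then $\Sigma_{t+1}\preceq M+\Phi R\Phi^*$. By (a), $M\succeq\beta$ and $\tr(\Phi R\Phi^*)\le2n\tr R$. So~\eqref{eq:logdet} gives
\[
\log\det\Sigma_{t+1}\le\cD(g)+m\log2+2n\tr R/\beta\le\cD(g)+O(Q^3m).
\]
Adding the bound on $E_{t+1}$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:potential}}

By~\eqref{eq:logdet} and $g\Lambda\preceq\Id$,
\[
n\log\det(\Ps+g)-n\log\det\Psi\le n\tr\big(\Lambda(\Ps+g)\big)-N\le F .
\]
Hence $\Theta_t\ge0$. Now let $t$ be tight. The drop of the floor raises the potential by
\[
n\log\frac{\det(\Ps+g_t)}{\det(\Ps+g_{t+1})}\le N\log\frac{a_{t+1}}{a_t}\le\frac{m\beta}{w^-}\le\frac{2m}q .
\]
Combining this with~\eqref{eq:F} and~\eqref{eq:det},
\begin{align*}
\Theta_{t+1}-\Theta_t&\le\Big(1+\frac\varepsilon2\Big)\Big((1-\varepsilon)m-\Big(1-\frac\varepsilon8\Big)E\Big)+E-m+\frac{2m}q\\
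&\le-\frac\varepsilon2m-\frac\varepsilon4E+\frac{2m}q .
\end{align*}
If $q>16/\varepsilon$, the last term is below $\varepsilon m/8$. If $E>16m/\varepsilon$, then $\varepsilon E/4>4m\ge2m/q$. In both cases the right side is at most $-\varepsilon m/4$.\qed

\subsection{Proof of Proposition~\ref{prop:barrier}}

Let $I=[r]$. By (B1),
\begin{equation}\label{eq:Elower}
E=\|X_I\|_\Lambda^2+\|H_{I^c}\|_\Lambda^2\ge\|X_I\|_\Lambda^2+\frac{\|\Xs-X_I\|_F^2}{w^+}\ge\inner{\Xs,(\Psi+w^+)^{-1}\Xs},
\end{equation}
where the last step minimizes over $X_I$. By (B2), $\Sigma\succeq\Phi_j(\Psi+w^-)\Phi_j^\top$. With tightness, this gives
\[
\Phi_j^\top\Sigma^{-1}\Phi_j\preceq(\Psi+w^-)^{-1}\preceq2(\Psi+w^+)^{-1}.
\]
Let $z=2\rho w^+=2qg$, which is at least $g$. Summing over $j$ and using~\eqref{eq:Elower},
\[
\tr\big(\Sigma^{-1}\Phi(\Ps+z)\Phi^*\big)\le2E+2zN/w^+=2E+4m .
\]
Apply~\eqref{eq:logdet} with $M=\Sigma$ and $M'=\Phi(\Ps+z)\Phi^*/4$. We obtain $\cD(z)-m\log4\le\log\det\Sigma+E/2$. Hence $\cL(\Psi_t)=E+\log\det\Sigma\ge\cD(z)+E/2-3m$, and~\eqref{eq:slope} completes the proof.\qed

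\section{Properties of Gaussian Measurements}\label{app:gauss}

We use Gaussian concentration for Lipschitz functions and four published results. Let $G$ be a $k\times l$ matrix with independent standard normal entries.

\begin{enumerate}
\item[(G1)] \emph{Singular values}~\cite{DS}. If $k\ge l$, then $\mathbb E\|G\|\le\sqrt k+\sqrt l$. With probability at least $1-2e^{-u^2/2}$, all singular values of $G$ are within $\sqrt l+u$ of $\sqrt k$.
\item[(G2)] \emph{Restricted isometry}~\cite{CP}. For fixed $\delta$, a Gaussian $\Phi$ with $m\ge C(\delta)kn$ has the $(k,\delta)$-RIP with probability $1-O(e^{-c(\delta)m})$.
\item[(G3)] \emph{Escape through a mesh}~\cite{Gordon}. Let $\mathcal S$ be a closed set of unit vectors in $\R^l$, and let $\omega=\mathbb E\max_{v\in\mathcal S}\inner{\xi,v}$ for a standard normal vector $\xi$. Then $\min_{v\in\mathcal S}\|Gv\|\ge\sqrt{k-1}-\omega-u$ with probability at least $1-e^{-u^2/2}$.
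\item[(G4)] \emph{Min-max comparison}~\cite{Gordon,TOH}. Let $(\mu,\theta)$ and $Y$ range over compact sets, with $\mu\in\R^l$ and $Y\in\R^k$. Let $\varphi(\mu,\theta,Y)$ be continuous, and let $\xi,h$ be independent standard normal vectors. Then
\[
\Pr\Big[\min_{\mu,\theta}\max_Y\ \inner{Y,G\mu}+\varphi<0\Big]\le2\Pr\Big[\min_{\mu,\theta}\max_Y\ \|\mu\|\inner{Y,\xi}+\|Y\|\inner{\mu,h}+\varphi\le0\Big].
\]
\end{enumerate}
The usual statement of (G4) has no parameter $\theta$. To include it, apply that statement to the vector $(\mu,s\theta)$ and let $s\to0$.

\begin{proof}[Proof of Proposition~\ref{prop:event}]
Let $\gamma=\eta/20$, and recall that $m\ge nr$. Part (a) follows from (G1). So does the stronger bound $\|\Phi_j\|\le1+\gamma$ for all $j$.

For (b), fix $I$ and let $\mathcal S=\{H:\|H\|_F=1,\ n\|H_{I^c}\|_*^2\le(1-\eta)m\}$. Bounding the contributions of $H_I$ and $H_{I^c}$ separately,
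\[
\omega\le\sqrt{dr}+(\sqrt n+\sqrt d)\sqrt{(1-\eta)m/n}\le\sqrt m\big(1-\eta/2+2\sqrt{d/n}\big)\le\sqrt m\,(1-0.48\eta).
\]
By (G3) with $u=\eta\sqrt m/4$, the kernel of $\Phi$ misses $\mathcal S$ with probability at least $1-e^{-\eta^2m/32}$. Take a union bound over the choices of $I$.

For (c), note that $m\le d(n-1)$, so almost surely every $\Sigma_{-j}$ is invertible for every $\Psi\succ0$. Fix $j$ and condition on $\Phi_j$, with $\|\Phi_j\|\le1+\gamma$. Let $\Pi$ be the projection onto the range of $\Phi_j$. For $\mu\in\R^m$, let $G\mu\in\R^{d\times(n-1)}$ have columns $\sqrt m\,\Phi_i^\top\mu$ for $i\ne j$. Then $G$ is standard Gaussian and independent of $\Phi_j$.

By scaling, we may restrict to $\Psi$ with $w^-(\Psi)=1$. For such $\Psi$, the matrix $S=(\Id+\Lambda)^{-1}$ has trace $(1+\eta)m/n$. We have $m\,\mu^\top\Sigma_{-j}\mu\ge2\inner{Y,G\mu}-\|Y\|_\Lambda^2$ for every $Y$. So it suffices to show that
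\begin{equation}\label{eq:primary}
\min_{\|\mu\|=1,\ \Psi}\ \max_{\|Y\|_F\le2\sqrt N}\ 2\inner{Y,G\mu}-\|Y\|_\Lambda^2-(1+\gamma)^2m\|\Pi\mu\|^2\ \ge\ 0 .
\end{equation}
We let $\Psi$ range over a compact set. The probability bound will not depend on this set, so an increasing union then covers all $\Psi$.

By (G4), at the cost of a factor $2$ in the failure probability, we may replace $\inner{Y,G\mu}$ by $\inner{Y,\xi}+\|Y\|_F\inner{\mu,h}$ and prove strict positivity. Here $\xi\in\R^{d\times(n-1)}$ and $h\in\R^m$. By (G1), with probability $1-O(e^{-c\eta^2n})$,
\[
\xi\xi^\top\succeq(1-\gamma)^2n,\qquad\|\xi\|_F\le2\sqrt N,\qquad\|h\|\le(1+\gamma)\sqrt m,\qquad\|\Pi h\|\le\gamma\sqrt m .
\]
Choose $Y=S\xi$ and use $2\|Y\|_F\inner{\mu,h}\ge-\|Y\|_F^2-\inner{\mu,h}^2$. The modified objective is then at least
\[
\inner{\xi,S\xi}-\inner{\mu,h}^2-(1+\gamma)^2m\|\Pi\mu\|^2 .
\]
The first term is at least $(1-\gamma)^2(1+\eta)m$. Since $|\inner{\mu,h}|\le\sqrt m\,(\gamma+(1+\gamma)\|\mu-\Pi\mu\|)$, the two subtracted terms total at most $(1+2\gamma)^2m$. The difference is at least $(\eta-9\gamma)m>0$. This proves~\eqref{eq:primary}, and a union bound over $j$ gives (c).
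\end{proof}

\begin{lem}\label{lem:gauss-rip}
There are absolute constants $c>0$, $c_0\in(0,1/16]$ and $C_1\ge1$ such that, if $C_1rn\le m\le c_0N$, a Gaussian $\Phi$ satisfies (R), (T) and (M) with probability $1-O(e^{-cm})$.
\end{lem}

\begin{proof}
Conditions (R) and (T) follow from (G2) and (G1). We prove (M) on the event that (T) holds, assuming $\delta\le0.01$. Write $G(u)=\sqrt m\,\Phi^*u$ and
\[
f(G,G')=\frac1{2N}\big\|G{G'}^\top+G'G^\top\big\|_* .
\]
Given $\Delta$, let $\mu,\mu'$ be orthonormal eigenvectors of $\rho\,\Phi\Delta\Phi^*$ for its largest and smallest eigenvalues. Put $u=(\mu+\mu')/\sqrt2$ and $v=(\mu-\mu')/\sqrt2$. The difference of the two eigenvalues is
\[
\frac2N\inner{G(u),\Delta G(v)}=\frac1N\inner{G(u),G(v)}+\frac1N\inner{G(u),(2\Delta-\Id)G(v)}\le\delta+f(G(u),G(v)).
\]
So it suffices to show that $f(G(u),G(v))\le0.89$ for all orthonormal pairs $(u,v)$.

For a fixed pair, $G=G(u)$ and $G'=G(v)$ are independent standard Gaussian matrices, and $\mathbb E\|G{G'}^\top+G'G^\top\|_F^2=2nd(d+1)$. The hypothesis forces $2\le d\le n$. Using $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$,
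\[
\mathbb Ef(G,G')\le\sqrt{(d+1)/(2n)}\le\sqrt{3/4}<0.87 .
\]
Let $\tilde f$ be $f$ applied after projecting each argument onto the Frobenius ball of radius $2\sqrt N$. Then $\tilde f\le f$, and $\tilde f$ is $(4/\sqrt N)$-Lipschitz. Hence $\tilde f\le0.88$ except with probability $e^{-c'N}$, for an absolute $c'>0$. If $c_0$ is small, this holds simultaneously on a $10^{-3}$-net of orthonormal pairs, which has size $e^{O(m)}$.

Under (T) we have $\|G(u)\|_F\le2\sqrt N\|u\|$ for all $u$. Therefore $\tilde f=f$ at every orthonormal pair, and moving to the nearest net point changes $f$ by at most $0.008$. This gives the required bound.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy and J.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 2014.
\bibitem{BLLT} P.~Bartlett, P.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.
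\bibitem{CP} E.~Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans.\ Inform.\ Theory}, 2011.
\bibitem{CT} I.~Csisz\'ar and G.~Tusn\'ady. Information geometry and alternating minimization procedures. \emph{Statistics and Decisions}, Supplement 1, 1984.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, 2001.
\bibitem{DLR} A.~Dempster, N.~Laird and D.~Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J.\ Royal Statist.\ Soc.\ B}, 1977.
\bibitem{DG} D.~Donoho and M.~Gavish. Minimax risk of matrix denoising by singular value thresholding. \emph{Annals of Statistics}, 2014.
\bibitem{FRW} M.~Fornasier, H.~Rauhut and R.~Ward. Low-rank matrix recovery via iteratively reweighted least squares minimization. \emph{SIAM J.\ Optim.}, 2011.
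\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{GWBNS} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur and N.~Srebro. Implicit regularization in matrix factorization. \emph{NeurIPS}, 2017.
\bibitem{HMRT} T.~Hastie, A.~Montanari, S.~Rosset and R.~Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 2022.
\bibitem{KZSS} F.~Koehler, L.~Zhou, D.~Sutherland and N.~Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. \emph{NeurIPS}, 2021.
\bibitem{KMS} C.~K\"ummerle, T.~Masak and D.~St\"oger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.
\bibitem{KS} C.~K\"ummerle and J.~Sigl. Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. \emph{JMLR}, 2018.
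\bibitem{LMZ} Y.~Li, T.~Ma and H.~Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018. arXiv:1712.09203.
\bibitem{MF} K.~Mohan and M.~Fazel. Iterative reweighted algorithms for matrix rank minimization. \emph{JMLR}, 2012.
\bibitem{RFP} B.~Recht, M.~Fazel and P.~Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 2010.
\bibitem{RG} E.~Romanov and M.~Gavish. Near-optimal matrix recovery from random linear measurements. \emph{PNAS}, 2018.
\bibitem{SS} D.~St\"oger and M.~Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{Tipping} M.~Tipping. Sparse Bayesian learning and the relevance vector machine. \emph{JMLR}, 2001.
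\bibitem{WR} D.~Wipf and B.~Rao. Sparse Bayesian learning for basis selection. \emph{IEEE Trans.\ Signal Process.}, 2004.
\bibitem{XW} B.~Xin and D.~Wipf. Exploring algorithmic limits of matrix rank minimization under affine constraints. arXiv:1406.2504, 2014.
\end{thebibliography}

\end{document}
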